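# How many neighbors does the restricted Delaunay polyhedron need? Exact thresholds and a transition in dimension six

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take $n$ independent points from a density that is continuous and positive on its support $S$, a compact domain of $\mathbb R^d$ with $\mathcal C^2$ boundary, $d\ge2$. Let $k_n^*$ be the smallest $k$ for which the Delaunay complex restricted to mutual $k$-nearest neighbors contains the Delaunay complex restricted to $S$. We prove that $k_n^*/\ln n$ converges almost surely to an explicit constant that depends on $d$ only. Up to dimension five the boundary has no effect on this constant, which equals $1/\ln\frac{2^d}{2^d-1}$. From dimension six on, the worst edge lies near the boundary and the constant is strictly larger. For Lipschitz densities we also obtain the asymptotic law of $k_n^*$, which is of discretized Gumbel type. It is free of the support and of the density exactly when $d\le5$. The almost sure limit extends to smooth submanifolds.

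**Key Words:** Delaunay complex, nearest neighbor graph, support estimation, boundary effect, extreme values.

## 1 Introduction

Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be the first $n$ terms of a sequence of independent observations with law $\mu$ and support $S$. To estimate $S$ together with its topology, Aaron [1] keeps the Delaunay simplices whose vertices are $k$-nearest neighbors of one another. The parameter $k$ is tuned against an ideal complex, the restriction of Edelsbrunner and Shah [6], which cannot be computed without knowing $S$. One wants $k$ large enough to lose no simplex of the ideal complex. One also wants it no larger, since long edges fill the small holes of the support.

In [1], the presence of a boundary doubles the prescribed number of neighbors. We ask whether the boundary really costs anything. In other words, as $k$ increases, where is the last missing edge, and when does it appear?

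### 1.1 Two restrictions of the Delaunay complex

Let $\mathrm{Vor}(x)$ be the closed Voronoi cell of $x\in\mathcal X_n$. A Delaunay simplex is a subset of $\mathcal X_n$ whose cells have a common point.

**Definition 1.** *A Delaunay simplex belongs to $\mathcal D_{(S)}$ if the cells of its vertices have a common point in $S$. Such a point is a witness of the simplex.*

**Definition 2.** *The rank of an ordered pair of distinct observations is*
$$R(x,y)=\#\{z\in\mathcal X_n\setminus\{x\}:\ |z-x|\le|y-x|\}.$$
*A Delaunay simplex belongs to $\mathcal D_k$ if $R(x,y)\le k$ for all ordered pairs of its vertices. The associated polyhedron is $D_k$.*

This is the mutual neighbor convention, which is the one used in Appendices C and D of [1]. We study
$$k_n^*=\min\{k:\mathcal D_{(S)}\subset\mathcal D_k\}=\max\{R(x,y):\{x,y\}\in\mathcal D_{(S)}\}.$$

### 1.2 Known thresholds

#### 1.2.1 The upper bound for the inclusion

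Put $\tilde a_d=2^{d+1}(1+\varphi^{-1}(2^{-d-1}))$, where $\varphi(x)=(1+x)\ln(1+x)-x$. For a smooth support and a Lipschitz density, Property 1 of [1] gives $k_n^*\le\lceil\lambda\tilde a_d\ln n\rceil$. This holds with probability tending to one if $\lambda>1$, and eventually almost surely if $\lambda>2$. The constant is halved for manifolds without boundary. The variable $k_n^*$ is simulated in [1], but we know of no lower bound or limit theorem for it.

#### 1.2.2 Thresholds for a radius

Extreme distances are much better understood. Arkin et al. [2] bound the length of the longest Delaunay edge, and Calka and Chenavier [4] study extreme radii of Voronoi cells. For the largest nearest neighbor link, Penrose [7] proves a strong law and Penrose and Yang [8] describe the fluctuations. That threshold depends on the density, and for uniform samples the boundary determines it as soon as $d\ge3$. Our competition between interior and boundary is of the same nature, and our covering and subsequence arguments follow [7].

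#### 1.2.3 Thresholds for a number of neighbors

Connectivity of the planar $k$-nearest neighbor graph has a threshold $c\ln n$ with a non-explicit constant [3]. Near this threshold the small components avoid the boundary [11]. The closest exact result is that of Xue and Kumar [12], who find the number of neighbors needed in the plane to meet every sector of a given angle around every point. The geometric tail bound on which we rely is of the same kind as theirs.

### 1.3 The proposed answer

An edge $\{x,y\}$ of large rank involves two balls. One is an empty ball $B$, centered at a witness and passing through $x$ and $y$. The other is the ball $A$ centered at $x$ and passing through $y$, which is crowded. For fixed $A$ and $B$, the first $k$ observations that fall in $A\cup B$ all avoid $B$ with probability
$$\left(1-\frac{\mu(B)}{\mu(A\cup B)}\right)^k.$$

For small balls inside $S$, the ratio $\mu(A\cup B)/\mu(B)$ is at most about $2^d$. At the boundary, a tilted edge raises it by a factor $\gamma_d$, which is close to $1.24$ in dimensions $3$ to $7$. On the other hand, the boundary offers about $n^{1-1/d}$ positions instead of $n$. It therefore prevails roughly when $(1-1/d)\gamma_d>1$, and this first happens for $d=6$.

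Section 2 gives the exact constant and the asymptotic law for full-dimensional supports. Section 3 treats submanifolds. The proofs are in the appendices.

### 1.4 Definitions and notations

We write $\mathcal B(x,r)$ for an open ball, $V$ for the volume, and $\theta_d$ for the volume of the unit ball of $\mathbb R^d$. The abbreviation a.a.s. means "with probability tending to one". The letters $c$ and $C$ denote positive constants that may change from line to line. Put
$$F(\beta)=\int_{-\pi/2}^{\beta}\cos^d t\,dt,\qquad \gamma_d=\max_{0\le\beta<\pi/2}\ \cos^d\beta\,\frac{F(\beta)}{F(0)},$$
$$q_d=1-\frac1{2^d},\qquad \bar q_d=1-\frac1{\gamma_d2^d},\qquad a_d=\frac1{\ln(1/q_d)},\qquad \bar a_d=\frac{1-1/d}{\ln(1/\bar q_d)}.$$

## 2 Case of a full-dimensional support

### 2.1 Hypotheses

Throughout this section we assume:

- **H1:** $S$ is a compact $d$-dimensional submanifold of $\mathbb R^d$ with $\mathcal C^2$ boundary, and $d\ge2$.
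- **H2:** $\mu$ has a density $f$ whose restriction to $S$ is continuous and positive.

For the asymptotic law we add:

- **H3:** the restriction of $f$ to $S$ is Lipschitz.

### 2.2 The exact number of neighbors

**Property 1.** *We have $\bar a_d<a_d$ for $2\le d\le5$, and $\bar a_d>a_d$ for all $d\ge6$.*

**Theorem 1.** *Under H1 and H2, almost surely,*
$$\lim_{n\to\infty}\frac{k_n^*}{\ln n}=\begin{cases}a_d&\text{if }d\le5,\\ \bar a_d&\text{if }d\ge6.\end{cases}$$
*Moreover, consider the distance from $\partial S$ to any edge that realizes $k_n^*$, divided by $(\ln n/n)^{1/d}$. Almost surely, it tends to infinity if $d\le5$ and stays bounded if $d\ge6$.*

| | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d=6$ | $d=7$ |
|---|---|---|---|---|---|---|
| $\gamma_d$ | 1.261 | 1.247 | 1.240 | 1.236 | 1.234 | 1.232 |
| interior, $a_d$ | **3.48** | **7.49** | **15.49** | **31.50** | 63.50 | 127.50 |
| boundary, $\bar a_d$ | 2.26 | 6.31 | 14.51 | 31.25 | **65.38** | **134.72** |
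| $\tilde a_d$, from [1] | 12.32 | 21.98 | 40.33 | 75.64 | 144.33 | 278.96 |

Table 1: Rounded values of the constants. The limit of $k_n^*/\ln n$ is in bold.

Since $\gamma_d<2$, the limit is smaller than $2^{d+1}<\tilde a_d$. So the choice $\lambda=1$, which [1] supports by simulation, gives the inclusion eventually almost surely.

### 2.3 The asymptotic law

Put
$$c_d=2\theta_{d-1}\left(\frac{2\pi\,\theta_{d-1}^2}{d(2^d-1)\,\theta_d^2}\right)^{(d-1)/2},$$
so that $c_2=8/\sqrt{3\pi}$ and $c_3=3\pi^2/28$. Let $\bar c_d\in(0,\infty)$ be the constant given by Lemma 4, which depends on $d$ only. Define
$$m_n(k)=\begin{cases}c_d\,n\,k^{\frac{d-1}2}\,q_d^{\,k}&\text{if }d\le5,\\[2mm] \bar c_d\,n^{1-\frac1d}\,k^{\frac{d-5}2+\frac1d}\,\bar q_d^{\,k}\displaystyle\int_{\partial S}f^{1-\frac1d}&\text{if }d\ge6.\end{cases}$$

**Theorem 2.** *Under H1, H2 and H3,*
$$\sup_{k\ge1}\left|P(k_n^*\le k)-e^{-m_n(k)}\right|\longrightarrow0.$$
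*Suppose that $m_n(k_n)\to\lambda\in(0,\infty)$ along a subsequence. Then, along this subsequence:*

- *the number of edges of $\mathcal D_{(S)}$ missing from $\mathcal D_{k_n}$ converges in law to a Poisson variable of mean $\lambda$;*
- *if $d\le5$, a.a.s. each of these edges creates its own cavity: its open star in the Delaunay complex is a bounded component of $\mathbb R^d\setminus D_{k_n}$.*

### 2.4 Choice of the number of neighbors

For $d\le5$, the function $m_n$ involves neither $S$ nor $f$. The smallest $k$ with $m_n(k)\le-\ln(1-p)$ therefore gives the inclusion with asymptotic probability at least $1-p$, and nothing has to be estimated. In the plane, for instance,
$$P(k_n^*\le k)=\exp\left(-8n\sqrt{\frac{k}{3\pi}}\Big(\frac34\Big)^k\right)+o(1).$$

We prove no rate for this approximation. It is likely to be poor for $d=5$, where the two constants are very close.

## 3 Case of a support of smaller dimension

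### 3.1 Hypotheses

- **H'1:** $S$ is a compact $\mathcal C^2$ submanifold of $\mathbb R^d$ of dimension $d'$, with $2\le d'<d$. Its manifold boundary $\partial S$ is empty or of class $\mathcal C^2$.
- **H'2:** $\mu$ has a continuous positive density with respect to the volume of $S$.

Voronoi cells and ranks are still computed with the distance of $\mathbb R^d$.

### 3.2 Number of neighbors

**Theorem 3.** *Under H'1 and H'2, $k_n^*/\ln n$ converges almost surely. The limit is $\bar a_{d'}$ if $\partial S\ne\emptyset$ and $d'\ge6$. It is $a_{d'}$ in all other cases.*

Thus a disk and a sphere need the same number of neighbors to first order, although Property 3 of [1] prescribes twice as many for the disk.

## 4 Conclusion and perspectives

For smooth supports and continuous positive densities, the number of neighbors needed to keep the Edelsbrunner–Shah complex is now known to first order in every dimension $d\geq 2$. For Lipschitz densities on full-dimensional supports, its asymptotic law is known as well. These results concern the inclusion only, and they do not assert that $D_k$ is homeomorphic to $S$.

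Two extensions seem natural. If an edge is kept as soon as one endpoint is a $k$-nearest neighbor of the other, our upper bounds remain valid, but the extremal problem involves three balls. For a polyhedral support, faces of all dimensions compete, and it would be interesting to know which one prevails in the cube.

## A Some useful lemmas

In Appendices A and B, $d$ is the dimension of $S$, whatever the ambient space.

A *configuration* in a set $E$ is a triple $\omega=(o,x,y)\in E^3$ with $|x-o|=|y-o|=\rho>0$. Its balls are $B=\mathcal B(o,\rho)$ and $A=\mathcal B(x,|x-y|)$.

### A.1 The extremal configurations

Let $E$ be $\mathbb R^d$ or the half-space $H=\{z:z_d\ge0\}$. We call $z_d$ the height of $z$. Put
$$\Lambda(\omega)=\frac{V((A\cup B)\cap E)}{V(B\cap E)}.$$

On $[0,\pi/2)$ we have $F'>0$ and $F''\le0$, so $(\ln F)''<0$. Hence $\cos^d\beta\,F(\beta)$ has a unique maximizer $\beta_d>0$, which solves $F'/F=d\tan\beta$. In particular $\gamma_d>1$. Since $F(0)\ge1/(d+1)$, we have $(F'/F)(\pi/4)\le(d+1)2^{-d/2}<d$. Therefore $\beta_d<\pi/4$.

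When $o$ has height less than $\rho$, we use the following coordinates:

- the height of $o$ is $\rho\sin\alpha$;
- seen from $o$, the point $x$ has elevation angle $\alpha+2\beta$, and $y$ has elevation angle $t-\alpha$;
- $\phi\in\mathbb R^{d-2}$ gives normal coordinates for the horizontal direction of $y-o$, around the direction opposite to that of $x-o$.

The conditions $o,y\in H$ read $\alpha,t\ge0$.

**Lemma 1.**

*(i) In $\mathbb R^d$, $\Lambda\le2^d$, with equality exactly when $[x,y]$ is a diameter of $B$. If the angle $\xi$ between $x-o$ and $o-y$ tends to $0$, then*
$$\Lambda=2^d\left(1-d\xi^2/8+o(\xi^2)\right).$$

*(ii) In $H$, $\Lambda\le\gamma_d2^d$, with equality exactly when $\alpha=t=0$, $\phi=0$ and $\beta=\beta_d$. Near these configurations, for some $b_1,\dots,b_4>0$,*
$$\gamma_d2^d-\Lambda\sim b_1\alpha+b_2t+b_3(\beta-\beta_d)^2+b_4|\phi|^2.$$

*In both cases, a maximizer satisfies $\overline B\cap E\subset A\cup\{y\}$, and its point $x$ is interior to $E$.*

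*Proof.* Take $\rho=1$. Let $y^*$ be a point of $\overline B\cap E$ farthest from $x$. It lies on $\partial B$. Put $\omega^*=(o,x,y^*)$, with crowded ball $A^*$. Then $(A\cup B)\cap E\subset A^*$, so $\Lambda(\omega)\le\Lambda(\omega^*)$. The inequality is strict unless $y$ is itself a farthest point. This gives the maximum in (i).

In $H$, suppose first that the antipode $2o-x$ belongs to $H$. Then $A^*=\mathcal B(x,2)$ and $x_d\le2o_d$, so
$$V(A^*\cap H)\le V(\mathcal B(2o,2)\cap H)=2^dV(B\cap H).$$

Otherwise $\beta>0$, and we can take for $y^*$ the point $t=0$, $\phi=0$. It is the only farthest point unless $x$ is the top of $B$. We have $|x-y^*|=2\cos\beta$ and $x_d=2\cos\beta\sin(\alpha+\beta)$. A ball of radius $r$ whose center has height $r\sin\vartheta$ has volume $\theta_{d-1}r^dF(\vartheta)$ in $H$. Hence
$$\Lambda(\omega^*)=2^d\cos^d\beta\,\frac{F(\alpha+\beta)}{F(\alpha)}.\tag{1}$$
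The logarithm of (1) has a negative derivative in $\alpha$ and a negative second derivative in $\beta$. This gives the maximum in (ii), the terms $b_1$ and $b_3$, and the last assertion of the lemma.

Near a maximizer, put $\kappa=|x-y^*|-|x-y|$. The set $(B\cap E)\setminus A$ lies in a spherical shell of thickness $\kappa$ and shrinks to a point, so its volume is $o(\kappa)$. Thus $\Lambda(\omega)=V(A\cap E)/V(B\cap E)+o(\kappa)$. In case (i), $|x-y|=2\cos(\xi/2)$, and the expansion follows. In case (ii), $\Lambda(\omega^*)-\Lambda(\omega)\sim c\kappa$, and
$$|x-y|^2=2+2\cos(2\beta+t)-2\cos(\alpha+2\beta)\cos(t-\alpha)(1-\cos|\phi|).$$
Since $0<2\beta_d<\pi/2$, this gives the terms $b_2$ and $b_4$. □

### A.2 Other useful lemmas

**Lemma 2.** *Let $\Lambda'>\gamma_d2^d$. There is $\eta>0$ such that every configuration in $S$ with $\rho\le\eta$ satisfies*
$$\mu\big(\mathcal B(x,|x-y|+\eta\rho)\cup B\big)\le\Lambda'\,\mu\big(\mathcal B(o,(1-\eta)\rho)\big).$$
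*For configurations with $\mathrm{dist}(o,\partial S)>3\rho$, the same holds for any $\Lambda'>2^d$.*

*Proof.* Suppose there are counterexamples with $\eta\to0$. Translate $o$ to the origin and dilate by $1/\rho$. Along a subsequence, $S$ converges locally to a $d$-plane or a half-plane, and the configurations converge. By continuity of $f$, the normalized measures converge to the volume on the limit set. The limit configuration contradicts Lemma 1. □

Put $r_n=(L\ln n/n)^{1/d}$, where $L$ is any sufficiently large constant. Small balls centered in $S$ have mass comparable to the $d$-th power of their radius. A covering argument therefore gives
$$P\big(\text{every point of }S\text{ is within }r_n/2\text{ of }\mathcal X_n\big)\ge1-Cn^{-2}.\tag{2}$$
Let $\partial_n$ be the set of points of $S$ within $2r_n$ of $\partial S$. Let $N(T)$ be the number of balls of radius $r_n$ needed to cover $T$. Then $N(S)\le Cn$ and $N(\partial_n)\le Cn^{1-1/d}$.

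**Lemma 3.** *Let $a,\delta>0$. There are $\zeta,C>0$ with the following property, for all $k\ge a\ln n$ and $T\subset S$. The probability that, for some $n'\in[n,(1+\zeta)n]$, the sample $\mathcal X_{n'}$ has a pair of rank larger than $k$ with a witness in $T$ is at most*
$$C\,N(T)(q_d+\delta)^k+C\,N(T\cap\partial_n)(\bar q_d+\delta)^k+Cn^{-2}.$$

*Proof.* Take $\zeta\le1$. For a small constant $\kappa$, the binomial tail bound shows that, with probability $1-O(n^{-2})$, no closed ball of radius $2\kappa r_n$ centered in $S$ contains $k$ points of $\mathcal X_{2n}$. Together with (2), this lets us assume that the configuration formed by the pair and its witness has $\kappa r_n\le\rho\le r_n/2$.

Choose $\Lambda'$ slightly larger than $\gamma_d2^d$ if the witness lies in $\partial_n$, and slightly larger than $2^d$ otherwise. Round centers and radii to a lattice whose mesh is a small multiple of $r_n$. By Lemma 2, we obtain balls $\tilde A\supset\overline A$ and $\tilde B\subset B$ such that
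$$\mu(\tilde A\setminus\tilde B)\le(\Lambda'-1)\mu(\tilde B).$$
They belong to a deterministic family with at most $CN(T\cap\partial_n)$ pairs of the first kind and $CN(T)$ of the second.

Fix one such pair and put $\sigma=\Lambda'/(\Lambda'-1)$. We need $\tilde B$ to miss $\mathcal X_n$ while $\tilde A$ receives at least $k$ of the first $(1+\zeta)n$ points. By Markov's inequality, this has probability at most
$$\sigma^{-k}\Big(1-\mu(\tilde B)+(\sigma-1)\mu(\tilde A\setminus\tilde B)\Big)^n\Big(1+(\sigma-1)\mu(\tilde A)\Big)^{\zeta n}\le\sigma^{-k}e^{C\zeta\ln n}.$$
It remains to take $\zeta$ small and to sum over the family. □

## B Proof of Theorems 1 and 3

**Upper bound.** Let $a>a_d$ and $k=\lceil a\ln n\rceil$. Apply Lemma 3 with $T=S\setminus\partial_n$ and $\delta$ small. The bound is $O(n^{-c})$, which is summable along $n_i=\lceil(1+\zeta/2)^i\rceil$. The same holds for $a>\bar a_d$ and $T=\partial_n$. The intervals $[n_i,(1+\zeta)n_i]$ cover all large integers, so the Borel–Cantelli lemma gives
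$$\limsup k_n^*/\ln n\le\max(a_d,\bar a_d)\quad\text{almost surely}.$$
The term $\bar a_d$ is absent when $\partial S=\emptyset$.

**Lower bound.** Assume $\partial S\ne\emptyset$. Let $0<a<\bar a_d$ and $k=\lceil a\ln n\rceil$. Choose $q<\bar q_d$ with $a\ln(1/q)<1-1/d$.

Raise a maximizer of Lemma 1(ii) slightly. This gives a configuration of radius $1$, with $o,x,y$ interior to $H$, such that $1-1/\Lambda>q$. For small $\eta$, define
$$B^+=\mathcal B(o,1+\eta),\qquad A^-=\mathcal B(x,|x-y|-\eta),\qquad Y_x=\mathcal B(x,\eta^2),\qquad Y_y=\mathcal B(y,\eta^2).$$

Using charts whose distortion tends to $1$, place $c(n/\ln n)^{1-1/d}$ disjoint small copies of this figure along $\partial S$. Scale each copy so that $n\mu(A^-\cup B^+)=k$. If $\eta$ is small and $n$ is large, then $n\mu(A^-\setminus B^+)\ge qk$ and $n\mu(Y_x),n\mu(Y_y)\ge1$.

Say that a copy *succeeds* if:

- $B^+$ contains exactly two observations, $x'\in Y_x$ and $y'\in Y_y$;
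- $A^-\setminus B^+$ contains exactly $k$ observations.

In that case, move $o$ in the chart, parallel to $y-x$, by $O(\eta^2)$. By the intermediate value theorem we reach a point of $S$ equidistant from $x'$ and $y'$. The corresponding ball meets $S$ inside $B^+$, so this point is a witness. Also $A^-\subset\mathcal B(x',|x'-y'|)$, so $R(x',y')>k$.

For a Poisson process of intensity $n\mu$, the copies succeed independently. Each does so with probability at least
$$e^{-k}(qk)^k/k!\ge q^k/(3\sqrt k).$$
All of them fail with probability at most $\exp(-n^c)$. Conditioning the process to have $n$ points multiplies this bound by $O(\sqrt n)$. Hence $\liminf k_n^*/\ln n\ge\bar a_d$ almost surely.

The same argument, with $cn/\ln n$ interior copies of a maximizer of Lemma 1(i), gives $\liminf k_n^*/\ln n\ge a_d$. Property 1 now identifies the limits.

**Position of the worst edge.** The upper bound was proved separately for witnesses inside and outside $\partial_{n_i}$. By Property 1, an edge realizing $k_n^*$ eventually has its witnesses in this layer if $d\ge6$, and outside it if $d\le5$. The edge lies within $r_{n_i}/2$ of its witnesses, and $L$ can be arbitrarily large. This proves the last assertion of Theorem 1. □

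## C Proof of Property 1

Let $\mathcal L(x)=1/\ln\frac{x}{x-1}$, the logarithmic mean of $x-1$ and $x$. It satisfies
$$x-1<\sqrt{x(x-1)}<\mathcal L(x)<x-\tfrac12.$$
We have $a_d=\mathcal L(2^d)$ and $\bar a_d=(1-1/d)\mathcal L(\gamma_d2^d)$. With $t=\sin\beta$, the constant $\gamma_d$ is the maximum on $[0,1)$ of the log-concave function
$$g_d(t)=(1-t^2)^{d/2}\left(1+\frac1{F(0)}\int_0^t(1-s^2)^{(d-1)/2}ds\right).$$

**The cases $d=2,3,4$.** Here $F(0)$ equals $\pi/4$, $2/3$ and $3\pi/16$, so $\sqrt d\,F(0)>1/0.91$. With $u=t\sqrt d$,
$$g_d(t)\le e^{-u^2/2}(1+0.91u)\le\frac{1+0.91u}{1+u^2/2}<1.32.$$
The last inequality holds because $0.91^2<4\times0.66\times0.32$. So $\bar a_d$ is less than $2.39$, $6.71$ and $15.47$ respectively. These numbers are smaller than $\sqrt{12}$, $\sqrt{56}$ and $\sqrt{240}$.

**The case $d=5$.** Here
$$g_5(t)=(1-t^2)^{5/2}\left(1+\tfrac{15}8\left(t-\tfrac23t^3+\tfrac15t^5\right)\right).$$
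At $t=0.23$ we have $g_5<1.2364$ and $-0.027<g_5'/g_5<0$. By log-concavity,
$$\gamma_5\le1.2364\,e^{0.027\times0.23}<1.245.$$
Thus $\bar a_5<31.48<\sqrt{992}<a_5$.

**The case $d\ge6$.** From $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$ we get $F(0)\le\sqrt{\pi/(2d)}$. Take $t=1/(2\sqrt d)$. Then $(1-t^2)^{d/2}\ge(23/24)^3$. By Bernoulli's inequality, the integral in $g_d$ is at least $t-(d-1)t^3/6\ge23t/24$. Therefore
$$\gamma_d\ge\Big(\frac{23}{24}\Big)^3\Big(1+\frac{23}{24\sqrt{2\pi}}\Big)>1.21.$$
Since $2^d\ge64$,
$$\bar a_d>\tfrac56\,(1.21\cdot2^d-1)>2^d-\tfrac12>a_d.\qquad\square$$

## D Proof of Theorem 2

We first compute the mean number of pairs of large rank in a flat model. We then show that these pairs do not cluster, and finally return to the sample.

The computation uses two classical devices: counting convex polytopes through an extreme vertex, and the spherical Blaschke–Petkantschin formula [10]. The latter is applied to Delaunay mosaics in a similar way in [5].

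### D.1 The mean number in the flat model

Let $\Pi$ be a Poisson process of intensity $1$ on $E=\mathbb R^d$ or $E=H$. Write $\Lambda_*$ for the maximum in Lemma 1, and $Q=1-1/\Lambda_*$. Let $k\to\infty$, with parameters $r$ and $\ell$ such that
$$4k\le\theta_dr^d\le Ck,\qquad \ell\ge k,\qquad \ell^dk^dQ^k\to0.$$

A *window* $W$ is a Borel set of positive volume and diameter at most $\ell$. In $\mathbb R^d$, $|W|$ denotes its volume. In $H$, we require $W=W_0\times[0,4r]$, and $|W|$ denotes the area of $W_0$. All estimates below are uniform in the window.

A *certificate* is an ordered pair $(x,y)$ of points of $\Pi$, together with a set $\{z_1,\dots,z_{d-1}\}$ of further points, such that:

1. the ball $B$ circumscribed to these $d+1$ points is empty, with center $o\in W$ and radius $\rho\le r$;
2. $o$ is the highest point of $\mathrm{Vor}(x)\cap\mathrm{Vor}(y)$;
3. $R(x,y)>k$.

Given condition 1, condition 2 depends only on these $d+1$ points. It says that, after projection on $(x-y)^\perp$, the vertical vector $e_d$ lies in the cone generated by the vectors $z_i-x$. Almost surely, an ordered pair has at most one certificate. Let $Z$ be the number of certificates.

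**Lemma 4.** *In $\mathbb R^d$, $\mathbb EZ\sim|W|\,c_d\,k^{(d-1)/2}q_d^k$. In $H$, $\mathbb EZ\sim|W|\,\bar c_d\,k^{(d-5)/2+1/d}\bar q_d^k$, for a constant $\bar c_d\in(0,\infty)$ depending on $d$ only.*

*Proof.* Write the $d+1$ points as $o+\rho u_i$, with unit vectors $u_i$. By [10, Theorem 7.3.1], their Lebesgue measure is
$$\rho^{d^2-1}\Delta(u)\,do\,d\rho\,du.$$
Here $du$ is the product of the surface measures, and $\Delta(u)$ is $d!$ times the volume of the simplex spanned by the $u_i$.

For $\omega=(o,x,y)$, put $U=\rho^{-d}V((A\cup B)\cap E)$ and $q(\omega)=1-1/\Lambda(\omega)$. Let $\nu$ be the number of points $z_i$ in $A$. By the Mecke formula, we must integrate
$$\sum_{j\ge k-\nu}e^{-\rho^dU}\frac{(\rho^dUq(\omega))^j}{j!},$$
where $j$ counts the other points in $A\setminus B$.

In $H$, write the height of $o$ as $h\rho$, which brings one more factor $\rho$. The range $h>3$ contributes at most $|W|k^Cq_d^k$, which is negligible. So we keep $0\le h\le3$.

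Put $s=d$ in $\mathbb R^d$ and $s=d+1/d$ in $H$. Ignoring the constraint $\rho\le r$ for the moment,
$$\int_0^\infty\rho^{ds-1}e^{-\rho^dU}\frac{(\rho^dUq(\omega))^j}{j!}\,d\rho=\frac{\Gamma(j+s)}{d\,j!}\,U^{-s}q(\omega)^j.\tag{3}$$
Since $q(\omega)\le Q<1$, summation over $j$ gives
$$\frac{\mathbb EZ}{|W|}\sim\frac{k^{s-1}}d\int w(\omega)\,\Lambda(\omega)\,U^{-s}\,q(\omega)^{k-d+1}\,d\omega.\tag{4}$$
Here $d\omega=du_x\,du_y$ in $\mathbb R^d$ and $d\omega=dh\,du_x\,du_y$ in $H$. The weight is
$$w(\omega)=\frac1{(d-1)!}\int\Delta\,\chi\,q(\omega)^{d-1-\nu}\,du_1\cdots du_{d-1},$$
where $\chi$ is the indicator that condition 2 holds and that all the points lie in $E$.

Under the normalized weights (3), $j-k$ is tight. Given $j$, the variable $\rho^dU$ has a Gamma law of parameter $j+s$. As $U\ge\theta_d/2$, the constraint $\rho\le r$ does not affect (4).

We apply Laplace's method to (4), using Lemma 1. At a maximizer, $\nu=d-1$ almost everywhere. The weight $w$ is bounded, and it is continuous at each maximizer for which $x-y$ is not vertical.

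*The half-space.* The weight is positive at the maximizers. Indeed, as $z$ varies on $\partial B$ near the arc above the chord $[x,y]$, the projection of $z-x$ takes all directions near that of $e_d$. The variables $\alpha$ and $t$ each contribute a factor $k^{-1}$. The $d-1$ variables $(\beta,\phi)$ contribute $k^{-(d-1)/2}$. So (4) is equivalent to a positive constant times $k^{s-3-(d-1)/2}\bar q_d^k$. This defines $\bar c_d$.

*The whole space.* At a maximizer, $\Delta=2|\det(\bar u_1,\dots,\bar u_{d-1})|$, where the bar denotes projection on $(x-y)^\perp$. Almost everywhere, exactly one choice of signs $\pm\bar u_i$ satisfies condition 2.

The quantity $\frac1{(d-1)!}\int|\det(\bar u_i)|\,du$ is the volume of the zonoid with support function $v\mapsto\frac12\int|\langle\bar u,v\rangle|\,du$ [9, Section 5.3]. This zonoid is a $(d-1)$-ball of radius $\theta_{d-1}$. Hence $w=2^{2-d}\theta_{d-1}^d$. Moreover $U=2^d\theta_d$ at a maximizer, and nearby
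$$q(\omega)=q_d\left(1-\frac{d\,\xi^2}{8(2^d-1)}+o(\xi^2)\right).$$
So (4) is equivalent to
$$\frac{k^{d-1}}d\cdot2^{2-d}\theta_{d-1}^d\cdot\frac{2^d}{(2^d\theta_d)^d}\cdot q_d^{k-d+1}\cdot d\theta_d\left(\frac{8\pi(2^d-1)}{dk}\right)^{\frac{d-1}2}=c_d\,k^{\frac{d-1}2}q_d^k.\qquad\square$$

Let $P^*$ be the law of $\Pi$ with a typical certificate marked. That is, we sum over certificates, take expectations, and divide by $\mathbb EZ$. The proof above gives the following description of $P^*$.

- **(a)** In probability, $\omega$ approaches the set of maximizers, $j/k\to1$, and $\rho^dU/k\to1$.
- **(b)** Relative to $\omega$, the directions $u_1,\dots,u_{d-1}$ have an absolutely continuous limit law. In $H$, the variables $k\alpha$ and $kt$ have exponential limit laws.
- **(c)** Given the certificate and $j$, the other points consist of $j$ independent uniform points in $(A\setminus B)\cap E$ and an independent unit Poisson process on $E\setminus(A\cup B)$.

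### D.2 Certificates are isolated

In $H$, let $T$ be a set of diameter at most $\ell$ contained in $\{0\le z_d\le\tau\}$, where $\tau\ell^d\to0$. In $\mathbb R^d$, put $T=\emptyset$. Let $\Omega$ be the event that $Z=1$ and that $T$ contains neither the center of the certificate nor a point of $\Pi$.

**Lemma 5.** *$P(\Omega)\sim\mathbb EZ$.*

*Proof.* Since $P(\Omega)=P^*(\Omega)\,\mathbb EZ$, we show that $P^*(\Omega)\to1$. The conditions on $T$ follow from (a)–(c), because $k\tau\to0$ and $V(T)\to0$.

It remains to exclude a second certificate, with pair $(x',y')\ne(x,y)$ and balls $A',B'$. By (c), the mean number of those whose closed balls miss $\overline A\cup\overline B$ is at most $\mathbb EZ\to0$. So we may assume that the two figures meet.

Normalize so that $B$ is the unit ball. After a rotation, $\omega$ converges in probability to a fixed maximizer. The second figure stays in a bounded region.

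*Step 1: $x'$ is close to $x$ and $y'$ is close to $y$.* By (a) and (c), the counting measure divided by $k$ converges in probability, uniformly over the balls of a bounded region, to a measure $\mathfrak m$ on $E$. Its density is $0$ on $B$, $1/(QU)$ on $A\setminus B$, and $1/U$ elsewhere.

Any limit of second certificates is a configuration with $\mathfrak m(B')=0$ and $\mathfrak m(A')\ge1$. The first relation gives $B'\cap E\subset\overline B$. Taking all volumes in $E$,
$$1\le\mathfrak m(A')\le\frac{V(A'\setminus B)}{QU}\le\frac{V(A'\setminus B')}{QU}\le\frac{(\Lambda_*-1)V(B')}{QU}\le\frac{(\Lambda_*-1)V(B)}{QU}=1.$$

Equality holds throughout, so $B'=B$. Since $Q<1$, the set $(A'\setminus B)\cap E$ is contained in $(A\setminus B)\cap E$ up to a null set, and it has the same volume. Hence $A'=A$ and $x'=x$. Finally $y'\in\partial A\cap\partial B\cap E=\{y\}$, by Lemma 1.

Consequently, for every fixed $\eta>0$, with probability tending to one any second certificate has $|x'-x|<\eta$ and $|y'-y|<\eta$.

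*Step 2: $x'$ and $y'$ are within $O(1/k)$ of $\partial B$.* Let $g(z)=|z|^2-1$ and $g'(z)=|z-o'|^2-\rho'^2$ be the powers with respect to $B$ and $B'$. The function $\psi=g-g'$ is affine. Since both balls are empty,
$$\psi\le g\ \text{ on }\Pi,\qquad \psi(x')=g(x')\ge0,\qquad \psi(y')=g(y')\ge0.$$

A nonzero affine function that is nonnegative at $x$ and $y$ is positive somewhere on $\partial B\cap\mathring E$. Otherwise $x$ would be a local maximum on the sphere, with value $0$, and the function would be negative at $y$.

By compactness, there are therefore $\eta_0>0$, $C$, and finitely many balls $O_i\subset\mathring E$ centered on $\partial B$, with the following property. If an affine function $\psi$ is nonnegative at some point within $\eta_0$ of $x$ and at some point within $\eta_0$ of $y$, then
$$\|\psi\|\le C\max_i\inf_{O_i}\psi.$$
Here $\|\cdot\|$ is any fixed norm on affine functions.

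Fix $M>0$. By (a) and (c), with asymptotic probability at least $1-Ce^{-cM}$, every $O_i$ contains a point of $\Pi$ where $g\le M/k$. On this event $\|\psi\|\le CM/k$. Hence $g(x')$ and $g(y')$ are at most $C'M/k$.

*Step 3: conclusion.* Since $(x',y')\ne(x,y)$, there is then a point of $\Pi\setminus\{x,y\}$, within $\eta$ of $x$ or of $y$, at which $0\le g\le C'M/k$. By (b), the probability that some $z_i$ is such a point is small with $\eta$. By (a) and (c), the corresponding probability for the other points is at most $CM\eta^{d-1}+o(1)$. Let $k\to\infty$, then $\eta\to0$, then $M\to\infty$. □

### D.3 Return to the sample

Suppose that $m_n(k)\to\lambda\in(0,\infty)$ along a subsequence, where $k=k_n$. Then $k\sim\max(a_d,\bar a_d)\ln n$. Call an ordered pair *bad* if it has a witness and rank larger than $k$.

**Reduction to windows.** Put $\epsilon=1/(10d^2)$, and divide $\mathbb R^d$ into cubes $K_i$ of side $n^{\epsilon-1/d}$. Let $K_i^-$ be the set of points of $K_i$ at distance more than $10r_n$ from its faces. Let $G$ be the set of points of $S$ within $20r_n$ of a face of some cube. By averaging over translations of the grid, we can assume that
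$$N(G)\le n^{1-\epsilon+o(1)},\qquad N(G\cap\partial_n)\le n^{1-1/d-\epsilon+o(1)}.$$
By Lemma 3, a.a.s. no bad pair has a witness in $G$.

If $d\le5$, Lemma 3 and Property 1 also exclude witnesses in the cubes that meet $\partial S$. For each cube contained in $S$, we take $E_i=\mathbb R^d$, $W_i=K_i^-$ and $T_i=\emptyset$.

If $d\ge6$, Lemma 3 and Property 1 exclude witnesses outside $\partial_n$. Consider a cube for which $\partial S\cap K_i^-$ has positive area. Since $\partial S$ is $\mathcal C^2$, there is a half-space $E_i\supset S\cap K_i$ such that $(E_i\setminus S)\cap K_i$ lies in a boundary slab of $E_i$ of thickness $Cn^{2\epsilon-2/d}$. Let $T_i$ be the part of this slab in $K_i$. Let $W_i$ be the cylinder of height $4r_n$ in $E_i$ over the projection of $\partial S\cap K_i^-$ on $\partial E_i$.

Define certificates of $\mathcal X_n$ in $W_i$ as above, with radius at most $r_n$ and with heights measured in $E_i$. Their number $Z_i$ and the event $\Omega_i$ depend only on the sample in $K_i$.

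On the event (2), every remaining bad pair has a certificate. Indeed, the convex set $\mathrm{Vor}(x)\cap\mathrm{Vor}(y)\cap E_i$ contains a witness. Its points in $K_i$ near that witness are within $o(r_n)$ of $S$, so by (2) and convexity the whole set lies within $(1/2+o(1))r_n$ of $x$. Its highest point is thus a Voronoi vertex in $W_i$. Conversely, on $\Omega_i$ the center of the certificate belongs to $S$, so its pair is bad.

**Comparison with the flat model.** Let $f_i$ be a value of $f$ on $S\cap K_i$. Let $P_i$ be the law of a Poisson process of intensity $nf_i$ on $E_i$, with expectation $\mathbb E_i$. After dilation by $(nf_i)^{1/d}$, Lemmas 4 and 5 apply, with $\ell=Cn^\epsilon$ and $\tau=Cn^{2\epsilon-1/d}$. Riemann sums give
$$\sum_iP_i(\Omega_i)\sim\sum_i\mathbb E_iZ_i\sim m_n(k)\to\lambda,\qquad \max_iP_i(\Omega_i)\to0.\tag{5}$$

Fix $p$ distinct cubes, with union $K$. Compare the sample in $K$ with the product of their Poisson laws. At a set of $J$ points $x_1,\dots,x_J$, with $x_j\in K_{i(j)}$, the likelihood ratio is
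$$\frac{n!}{(n-J)!\,n^J}\,(1-\mu(K))^{n-J}\exp\Big(\sum_inf_iV(E_i\cap K_i)\Big)\prod_{j=1}^J\frac{f(x_j)}{f_{i(j)}}.$$

This ratio vanishes if a point lies outside $S$. Otherwise it is $1+o(1)$, uniformly for $J\le pn^{(d+1)\epsilon}$. To see this, use that $f/f_i=1+O(n^{\epsilon-1/d})$ on $S\cap K_i$ by H3, that $(d+2)\epsilon<1/d$, and that $nV(T_i)\to0$. In both models, larger values of $J$ have probability smaller than any power of $n$.

It follows from (5) that, for the sample, the $p$-th factorial moment of $\sum_i\mathbf 1_{\Omega_i}$ tends to $\lambda^p$. This sum therefore converges in law to a Poisson variable of mean $\lambda$. It also follows that
$$\sum_iP(Z_i\ge1,\ \Omega_i^c)\le(1+o(1))\sum_i\big(\mathbb E_iZ_i-P_i(\Omega_i)\big)+o(1)\longrightarrow0.$$
So a.a.s. the bad pairs lie in distinct cubes, and the number of missing edges equals $\sum_i\mathbf 1_{\Omega_i}$. This proves the Poisson limit.

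By passing to subsequences, we get $P(k_n^*\le k)-e^{-m_n(k)}\to0$ uniformly over the $k$ for which $m_n(k)$ stays in a compact subset of $(0,\infty)$. The uniform statement for all $k$ follows from the monotonicity of $k\mapsto P(k_n^*\le k)$. Indeed, $m_n$ is unimodal, $m_n(1)\to\infty$, and the ratios $m_n(k+1)/m_n(k)$ are bounded away from $0$ and $\infty$.

**Cavities.** Let $d\le5$. A.a.s. the missing edges are at distance more than $2r_n$ from $\partial S$ and from one another. By (2), the Voronoi face of such an edge is bounded and contained in $S$. The Delaunay simplices containing the edge therefore belong to $\mathcal D_{(S)}$, and their diameters are at most $r_n$.

Their faces that do not contain the edge have no missing edge, so they belong to $\mathcal D_k$. The open star of the edge is thus a bounded connected open set, disjoint from $D_k$, whose boundary lies in $D_k$. □
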